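# Conditional lower bounds and matching algorithms for the 0–1 knapsack problem with rank-based group fairness

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper studies how far the pseudopolynomial algorithm of Malaguti, Paronuzzi and Santini for the Knapsack Problem with Group Fairness can be extended. We consider the case in which fairness concerns the weight packed from each class. Besides bounding these weights, we compare them with one another through a linear penalty on their sorted list. If the penalty coefficients increase at $r$ ranks, for a fixed $r$, the problem with $n$ items and capacity $c$ can be solved in time $n^{O(1)}c^{r+1+\varepsilon}$ for every fixed $\varepsilon>0$. We prove that time $n^{O(1)}c^{r+1-\varepsilon}$ is impossible under the Strong Exponential Time Hypothesis. For the Gini index, we prove that no pseudopolynomial algorithm exists unless FPT = W[1]. With $\ell$ classes, an additional factor $2^\ell$ in the running time suffices, and the Exponential Time Hypothesis excludes a factor $2^{o(\ell)}$.

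**Keywords** Knapsack problems · Fairness · Gini index · Dynamic programming · Fine-grained complexity

## 1 Introduction

This paper proves lower bounds for fair knapsack problems in which classes of items are compared with one another. The input consists of $n$ items with profits $p_j\in\mathbb N$ and weights $w_j\in\mathbb N$, a partition of the items into classes $J_1,\dots,J_\ell$, and a capacity $c$. The Knapsack Problem with Group Fairness (KPGF) asks for a most profitable packing in which each class $k$ receives between $\underline h_k$ and $\bar h_k$ units of a resource. Throughout the paper, the resource is the weight, and $W_k$ denotes the weight packed from class $k$. Malaguti et al. [14] proved that the KPGF is solvable in pseudopolynomial time. For this resource, their approach takes $O(nc+\ell c^2)$ operations.

In participatory budgeting, the items are projects and $W_k$ is the money spent in district $k$. The KPGF requires the municipality to fix each district's entitlement in advance. Many fairness criteria are instead relative: they concern the least funded district, the gap between the most and the least funded, or the Gini index. Each can be expressed by subtracting

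$$\sum_{\rho=1}^{\ell}\omega_\rho W_{(\rho)},\qquad \omega_1\le\dots\le\omega_\ell,$$

from the profit, where $W_{(1)}\le\dots\le W_{(\ell)}$ are the sorted class weights and the integers $\omega_\rho$ are part of the input. We call this the Rank-based KPGF (RKPGF). A *jump* is a rank $\rho$ with $\omega_\rho<\omega_{\rho+1}$. As in [14], one best packing per class and weight suffices, so one might expect the problem to remain pseudopolynomial.

We show that, under standard hypotheses, each jump costs exactly one factor of $c$ and the Gini index admits no pseudopolynomial algorithm. Define the *capacity exponent* of a problem as the infimum of the values $e$ for which it can be solved in time $n^{O(1)}c^e$. Table 1 lists our results.

**Table 1** Capacity exponents. The lower bounds in the first four rows assume the Strong Exponential Time Hypothesis (SETH). The last row assumes FPT ≠ W[1].

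| Addition to the KPGF | Exponent | Propositions |
|---|---|---|
| Reward proportional to $\min_k W_k$ | 2 | 3.3, 4.3 |
| Upper bound on $\max_k W_k-\min_k W_k$ | 2 | 5.1 |
| Penalty proportional to $\max_k W_k-\min_k W_k$ | 3 | 3.3, 4.3 |
| Penalty with $r$ jumps, $r$ fixed | $r+1$ | 3.3, 4.3 |
| Gini penalty, or upper bound on the Gini index | $\infty$ | 4.5 |

Section 2 discusses related work. Section 3 gives the model and two algorithms. Section 4 contains the lower bounds, which are our main results. Section 5 draws consequences for participatory budgeting, and Sect. 6 lists open questions.

## 2 Literature review

Patel et al. [18] introduced the KPGF and gave approximation algorithms, some of which slightly violate the constraints. Malaguti et al. [14] solve it exactly by a reduction to the Multiple-Choice Knapsack Problem. They mention the max–min gap and the price of fairness as related notions, but do not study their complexity. We are not aware of earlier superlinear lower bounds in $c$ for the problems in Table 1 that allow an arbitrary polynomial factor in $n$.

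### 2.1 Limits of pseudopolynomial algorithms

Abboud et al. [1] prove that, under SETH, Subset Sum cannot be solved in time $n^{O(1)}c^{1-\varepsilon}$. This is the lower bound for $r=0$. Bringmann et al. [4] obtain tight bounds for bin packing and multi-machine scheduling, where several loads must be tracked simultaneously. In the RKPGF, only one linear constraint links the classes.

The term $\ell c^2$ in [14] comes from $(\max,+)$-convolutions. For polynomially bounded entries, Alman and Vassilevska Williams [2] reduce the exponent of this operation by a small constant. Our algorithm avoids general convolutions.

### 2.2 Optimisation problems with relative fairness

Our penalties are the generalised Gini indices of Weymark [20], up to normalisation. The closest complexity result is by Lesca et al. [13]. They show that the assignment problem with such an objective is $\mathcal{NP}$-hard, and polynomial for restricted coefficient vectors.

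Kasperski and Zieliński [12] study ordered averages over scenarios, and Fluschnik et al. [7] study knapsacks that are fair to many voters. In those models, one item contributes to many of the quantities being aggregated. In ours, it contributes to exactly one. Nicosia et al. [16] bound the price of fairness in subset sum problems, whereas we bound the time needed to compute it.

### 2.3 Techniques

Our reductions use three known ideas:

- splitting the variables of a formula into blocks that must jointly cover the clauses [19];
- forcing numbers to agree through their sum and sum of squares [1, 3];
- the cyclic truth-setting gadget for three-dimensional matching [8].

Our second algorithm starts from the threshold formula of Ogryczak and Tamir [17] and uses the join algorithm of Ngo et al. [15]. That lexicographically best solutions are closed under restriction was exploited for sumsets by Gyarmati et al. [9] and for unbounded knapsacks by Deng et al. [6].

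## 3 Mathematical formulation

With a binary variable $x_j$ for each item, the RKPGF is

$$\begin{aligned}
\max\quad&\sum_{j=1}^n p_jx_j-\sum_{\rho=1}^\ell\omega_\rho W_{(\rho)}\\
\text{subject to}\quad&\sum_{k=1}^\ell W_k\le c\\
&\underline h_k\le W_k=\sum_{j\in J_k}w_jx_j\le\bar h_k&&\forall k\in\{1,\dots,\ell\}\\
&x_j\in\{0,1\}&&\forall j\in\{1,\dots,n\}.
\end{aligned}\tag{1}$$

For $\mu>0$, the vector $\omega=(-\mu,0,\dots,0)$ gives the *minimum reward* and has one jump. The vector $(-\mu,0,\dots,0,\mu)$ gives the *gap penalty* and has two. The choice $\omega_\rho=2\rho-\ell-1$ gives the *Gini penalty*

$$G=\sum_{k<k'}|W_k-W_{k'}|.$$

The Gini index is $G/(\ell\sum_kW_k)$.

We count arithmetic operations, and assume that classes are non-empty, $c\ge2$ and $0\le\underline h_k\le\bar h_k\le c$. Let $\pi_k(W)$ be the largest profit of a subset of $J_k$ of weight exactly $W$. Set $\pi_k(W)=-\infty$ if there is no such subset or if $W$ violates the class bounds. These values correspond to the columns in [14, Proposition 3.1]. The classical knapsack recursion computes them all in time $O(nc)$.

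### 3.1 Dynamic programming algorithm for few classes

For a set $K$ of classes, let $\zeta(K,L,t)$ be their best contribution to the objective when they occupy ranks $1,\dots,|K|$, each weighs at most $L$, and their total weight is $t$. Either no class weighs exactly $L$, or one that does can be given rank $|K|$. Hence

$$\zeta(K,L,t)=\max\begin{cases}\zeta(K,L-1,t),\\ \max_{k\in K}\big\{\zeta(K\setminus\{k\},L,t-L)+\pi_k(L)-\omega_{|K|}L\big\}.\end{cases}\tag{2}$$

We set $\zeta(\emptyset,L,0)=0$. All other entries with $K=\emptyset$, $L<0$ or $t<0$ are $-\infty$.

**Proposition 3.1** *The RKPGF can be solved in time $O(nc+2^\ell\ell c^2)$.*

**Proof** The optimum is $\max_{t\le c}\zeta(\{1,\dots,\ell\},c,t)$. There are $O(2^\ell c^2)$ entries, and (2) evaluates each in time $O(\ell)$. □

### 3.2 Dynamic programming algorithm for few jumps

Fix the number $r$ of jumps and an integer $N\ge1$. Hidden constants may depend on both. The sum of the $m$ largest class weights equals [17]

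$$\min_{L\in\{0,\dots,c\}}\Big\{mL+\sum_k\max\{W_k-L,0\}\Big\}.$$

The penalty is $\omega_1\sum_kW_k$ plus a positive combination of $r$ such sums. We can therefore enumerate the $(c+1)^r$ choices of thresholds and keep the best result. For each choice, the penalty becomes a constant plus $\sum_k\psi(W_k)$, where $\psi$ is piecewise linear with at most $r$ breakpoints. Solving each such problem as in [14] would give exponent $r+2$. We now save almost a factor of $c$.

A *profile* on a set $K$ of classes is a vector $u\in\{0,\dots,c\}^K$ with total $|u|=\sum_ku_k\le c$ and finite value

$$f(u)=\sum_{k\in K}\big(\pi_k(u_k)-\psi(u_k)\big).$$

We compare profiles lexicographically by $(f(u),u)$, listing coordinates by class index. The table $T(K)$ contains the best profile for each attainable total, so $|T(K)|\le c+1$. Moreover,

$$u\in T(K),\ K'\subseteq K\quad\Longrightarrow\quad u|_{K'}\in T(K').\tag{3}$$

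Indeed, a better profile on $K'$ with the same total could be substituted into $u$.

**Lemma 3.2** *If $|K|\le N$, then $T(K)$ can be computed in time $O(nc\log^Nc)$.*

**Proof** Cut each integer interval $[\underline h_k,\bar h_k]$ into at most $r+1$ *pieces* on which $\psi$ is affine. Group the integers of a piece by their nearer endpoint and by their distance to it, which is either zero or lies in $[(1+1/N)^s,(1+1/N)^{s+1})$ for some integer $s\ge0$. This yields $O(\log c)$ intervals per class, which we call *cells*. Every integer within distance $N\operatorname{diam}(I)$ of a cell $I$ belongs to the same piece as $I$.

Enumerate the $O(\log^Nc)$ ways of choosing one cell for each class of $K$. For each choice, order the classes $k_1,k_2,\dots$ so that their cells $I_1,I_2,\dots$ have non-decreasing diameters. We construct sets $U_i$ of profiles on $\{k_1,\dots,k_i\}$, where $U_0$ contains only the empty profile.

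Let $\psi_i$ be an affine function that agrees with $\psi$ on the piece containing $I_i$. For every $t\le c$, find the best pair $(v,R)$ with $v\in U_{i-1}$, $R\subseteq J_{k_i}$ and $|v|+w(R)=t$. Pairs are compared by

$$f(v)+p(R)-\psi_i(w(R)),$$

and then by the vector $(v,w(R))$, with coordinates listed by class index. No class bound is imposed on $R$, and adding an item changes the comparison key by a fixed vector. The classical recursion therefore finds all the winners in time $O(nc)$. Put $(v,w(R))$ into $U_i$ if $w(R)\in I_i$.

Suppose that $u\in T(K)$ lies in the chosen cells, and let $u^i$ be its restriction to $\{k_1,\dots,k_i\}$. We show by induction that $u^i\in U_i$. Let $(v,R)$ be the winner for the total $|u^i|$. Both $v$ and $u^{i-1}$ lie in the first $i-1$ cells, so

$$|w(R)-u_{k_i}|=\big||v|-|u^{i-1}|\big|\le N\operatorname{diam}(I_i).$$

Thus $w(R)$ lies in the piece containing $I_i$. It follows that $(v,w(R))$ is a profile and was compared by its true value. It is at least as good as $u^i$, which was a competitor because $u^{i-1}\in U_{i-1}$. By (3), it equals $u^i$.

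We obtain $T(K)$ by keeping the best profile of each total over all choices of cells. □

For larger sets we use the following result of Ngo et al. [15]. Let $R_0,\dots,R_N$ be sets of at most $M$ tuples, where the tuples of $R_i$ have coordinates $\{0,\dots,N\}\setminus\{i\}$. Their *join* consists of the tuples on $\{0,\dots,N\}$ that project into every $R_i$. It has at most $M^{1+1/N}$ elements and can be listed with $O(M^{1+1/N}\log M)$ operations on coordinates.

**Proposition 3.3** *For fixed $r\ge0$ and $N\ge1$, the RKPGF with $r$ jumps can be solved in time $O(n\ell^{N+1}c^{r+1+1/N}\log c)$.*

**Proof** Fix the thresholds. If $\ell\le N$, apply Lemma 3.2. Otherwise, for $i=0,\dots,\ell-N$, we compute $T(K)$ for all sets

$$K=\{1,\dots,i\}\cup A,\qquad A\subseteq\{i+1,\dots,\ell\},\quad|A|=N.$$

Lemma 3.2 handles $i=0$. For $i\ge1$, regard a profile on $K$ as a tuple with $N+1$ coordinates: its restriction to $\{1,\dots,i\}$ and its $N$ entries in $A$. Omitting the first coordinate leaves $A$. Omitting $a\in A$ leaves

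$$\{1,\dots,i-1\}\cup\big((A\setminus\{a\})\cup\{i\}\big).$$

The tables of these $N+1$ sets are already known, and by (3) their join contains $T(K)$. We list the join and keep its best profile for each total at most $c$. This takes time $O(\ell c^{1+1/N}\log c)$.

There are at most $\ell^{N+1}$ sets $K$. The last one contains all classes, and its table gives the optimum. Using $\ell\le n$ and summing over the thresholds gives the bound. □

## 4 Lower bounds

SETH states that, for every $\delta>0$, there is a $d$ such that $d$-SAT on $\nu$ variables cannot be solved in time $O(2^{(1-\delta)\nu})$ [10]. The Exponential Time Hypothesis (ETH) implies that 3-SAT with $M$ clauses cannot be solved in time $2^{o(M)}$ [11].

Both of our reductions work in the same way. Filling the knapsack exactly fixes how many classes fall into each of several weight ranges, and hence which ranks they occupy. The penalty then forces the classes in one range to have the same weight. This common weight acts as a variable that all of them can test.

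### 4.1 Instance generation

We describe a class by a *menu* of options, from which exactly one must be chosen. An option is a pair of integers: a non-negative weight and a profit. A *cube* is the set of options obtained by adding, to a base option, any subset of a list of increments with non-negative weights.

**Lemma 4.1** *Fix $d\ge0$ and let $b\ge1$. Suppose that each menu consists of at most $d$ cubes with at most $b$ increments each, and of at most $a$ single options. Let $u_{\max}\ge1$ bound all option weights. Then each menu can be replaced by a class of $O(a+b)$ items whose feasible packings yield exactly its options, with all profits shifted by one constant and all weights shifted by one integer $Z$. Moreover, $u_{\max}<Z=O(b^du_{\max})$.*

**Proof** Set

$$D=(d+1)u_{\max}+1,\qquad\gamma=2b+1,\qquad\tau=\gamma^d+b\sum_{m=0}^{d-1}\gamma^m,\qquad Z=D\tau.$$

Each item has a plain weight and a *tag*. Its actual weight is its plain weight plus $D$ times its tag. Number the cubes from zero and create:

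- for each single option, a *head* item with tag $\tau$;
- for the base of cube $m$, a head item with tag $\tau-b\gamma^m$;
- for each increment of cube $m$, an item with tag $\gamma^m$;
- for cube $m$, $b$ fillers with tag $\gamma^m$, plain weight zero and profit zero.

Items of the first three kinds take their plain weight and profit from the menu. The class bounds are $Z$ and $Z+D-1$.

Two heads have total tag at least $2\gamma^d>\tau$, which is infeasible. With at most one head, the plain weights sum to less than $D$, so a packing is feasible exactly when its tags sum to $\tau$. The other items contribute at most $2b$ to each of the $d$ lowest digits in base $\gamma$. Hence exactly one head is packed. The head of a single option must be packed alone. The head of cube $m$ must be accompanied by exactly $b$ items, all from that cube, and the fillers allow any subset of its increments.

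Finally, add a large common multiple of the tag to each profit. This makes the profits positive and changes every feasible packing's profit by the same amount. □

The shifts change the objective of (1) by a constant. We may therefore work with menus and a capacity $t$, and set $c=t+\ell Z$ at the end.

Every option will have a *zone* $z\in\{0,1,\dots\}$ and an integer *offset* in $[0,\Theta/\ell)$, for a parameter $\Theta$. Its weight is $\Theta(\ell+1)^z$ plus its offset, so options in lower zones are lighter. Given counts $n_z\ge0$ summing to $\ell$ and an integer $\sigma\in[0,\Theta)$, we use the capacity

$$t=\Theta\sum_zn_z(\ell+1)^z+\sigma.\tag{4}$$

By uniqueness of digits, a selection weighs exactly $t$ if and only if each zone $z$ contains $n_z$ classes and the offsets sum to $\sigma$.

### 4.2 A fixed number of jumps

Fix $r,d,g\ge1$. Let $\varphi$ be a $d$-CNF formula with $M$ distinct clauses. After padding, it has $(r+1)b$ variables, where $b\ge2$ is a multiple of $g$. Split them into $r$ blocks $\xi_1,\dots,\xi_r$ of $b$ bits and $g$ blocks $\eta_1,\dots,\eta_g$ of $b/g$ bits. We identify assignments of a block with integers. Set

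$$q=2^{b/g},\qquad\ell=M+2rb+g,\qquad Q=\ell q,\qquad\Theta=\ell^{g+1}2^b.$$

The zones $0,\dots,r+g$ are named, in order,

$$X_1,\ P,\ Y_1,\dots,Y_g,\ X_2,\dots,X_r.$$

We prescribe $rb+g$ classes in $P$, $m_i\ge2$ classes in $X_i$, and $m'_j\ge0$ classes in $Y_j$. We build one instance for each choice of counts summing to $\ell$.

There are three kinds of classes. Some options carry a *bonus*, which is zero unless stated.

- **Clause classes.** There is one for each clause. Whenever $\xi_i=a$ satisfies the clause, the class has an option in $X_i$ with offset $a$. Whenever $\eta_j=a$ satisfies it, the class has an option in $Y_j$ with offset $aQ^{j-1}$ and bonus $-a^2$.
- **Bit classes.** There is one for each triple $(i,e,\beta)$ with $1\le i\le r$, $0\le e<b$ and $\beta\in\{0,1\}$. For each $a\in\{0,\dots,2^b-1\}$ whose bit $e$ is $\beta$, it has an option in $X_i$ with offset $a$. It also has one option in $P$, with offset $m_i\beta2^e$.
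- **Reference classes.** There is one for each $j\le g$. For each $a\in\{0,\dots,q-1\}$, it has an option in $P$ with offset $m'_j(q-1-a)Q^{j-1}$ and bonus $m'_ja^2$.

The bit classes cancel the contribution of the blocks $\xi_i$ to the total weight. This lets the same digits of the capacity check the blocks $\eta_j$.

All offsets are below $\ell^g2^b=\Theta/\ell$. The capacity is (4) with

$$\sigma=\sum_{i=1}^rm_i(2^b-1)+\sum_{j=1}^gm'_j(q-1)Q^{j-1}<\Theta.$$

The counts assign a block of consecutive ranks to each zone. Let $\mu=\ell^2q^2\prod_im_i$ and $\omega_1=-\mu$. The coefficients increase by $\mu$ between the first two ranks of $X_1$, and between the last two ranks of each $X_i$ with $i\ge2$. They are constant elsewhere. This gives $r$ jumps. For $r=1$ it is the minimum reward, and for $r=2$ it is the gap penalty.

Let $\bar\omega_z$ be the average coefficient over the ranks of zone $z$, or zero if it has no ranks. It is an integer by the choice of $\mu$. An option of weight $u$ in zone $z$ has profit $(\Lambda+\bar\omega_z)u$ plus its bonus, where

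$$\Lambda=2\ell r\mu u_{\max}+\ell q^2+1.$$

**Lemma 4.2** *The formula $\varphi$ is satisfiable if and only if, for some choice of counts, the instance has a solution of value at least $\Lambda t$.*

**Proof** The value of a selection is $\Lambda$ times its weight, plus terms whose sum is less than $\Lambda$. A solution of value at least $\Lambda t$ must therefore weigh exactly $t$. Any selection of weight $t$ has the prescribed counts, and its value is

$$\Lambda t+B-\mu(\operatorname{mean}X_1-\min X_1)-\mu\sum_{i=2}^r(\max X_i-\operatorname{mean}X_i).\tag{5}$$

Here $B$ is the total bonus, and the statistics refer to the offsets chosen in each zone.

Suppose that (5) is at least $\Lambda t$. We have $B<\ell q^2$. Two different offsets in one zone $X_i$ would cost at least $\mu/\ell>\ell q^2$. Thus all classes in $X_i$ have the same offset, which we take as the value of $\xi_i$, and $B\ge0$.

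At most one of the classes $(i,e,0)$ and $(i,e,1)$ can be in $X_i$. Zone $P$ holds the $g$ reference classes and exactly $rb$ bit classes. Hence exactly one class of each pair is in $P$, namely the one that disagrees with bit $e$ of $\xi_i$. For each $i$, the offsets of these classes sum to $m_i(2^b-1-\xi_i)$, while the offsets in $X_i$ sum to $m_i\xi_i$.

Take as $\eta_j$ the value $a$ chosen by reference class $j$. Let $a_k$ be the value chosen by a clause class $k$ in $Y_j$. Since the offsets sum to $\sigma$,

$$\sum_{j=1}^gQ^{j-1}\sum_{k\in Y_j}(a_k-\eta_j)=0.$$

Each inner sum has absolute value below $Q$. Reducing modulo $Q$ repeatedly shows that each is zero. Consequently,

$$B=\sum_j\sum_{k\in Y_j}(\eta_j^2-a_k^2)=-\sum_j\sum_{k\in Y_j}(a_k-\eta_j)^2.$$

As $B\ge0$, every class in $Y_j$ has $a_k=\eta_j$. The option chosen by each clause class now shows that $(\xi,\eta)$ satisfies its clause.

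Conversely, take a satisfying assignment. Each clause class chooses a block that satisfies it, with that block's value. A bit class goes to $X_i$ with offset $\xi_i$ if it agrees with $\xi_i$, and to $P$ otherwise. Reference class $j$ chooses $\eta_j$. The resulting counts have $m_i\ge b\ge2$. In the instance with these counts, the calculations above give weight $t$ and value $\Lambda t$. □

**Proposition 4.3** *Assume SETH, and fix $r\ge1$ and $\varepsilon>0$. The RKPGF with $r$ jumps cannot be solved in time $n^{O(1)}c^{r+1-\varepsilon}$. For $r=1$ this holds for the minimum reward, and for $r=2$ it holds for the gap penalty.*

**Proof** Suppose that time $O(n^\alpha c^{r+1-\varepsilon})$ suffices, where we may take $\alpha\ge1$ and $\varepsilon<1$. Choose $g\ge2\alpha/\varepsilon$. For each fixed $d$, both $M$ and $\ell$ are polynomial in $b$.

The options in $X_i$ with one prescribed bit form a cube, because their profit is linear in their weight. Each menu therefore consists of at most $d$ cubes and at most $gq$ single options. Lemma 4.1 gives

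$$n\le2^{b/g}b^{O(1)},\qquad c\le2^bb^{O(1)},$$

and all numbers have $O(b)$ bits. There are at most $(\ell+1)^{r+g}=b^{O(1)}$ instances. By Lemma 4.2, we can decide $\varphi$ in time $2^{(r+1-\varepsilon/2)b}b^{O(1)}$. The formula has $(r+1)b$ variables and the saving does not depend on $d$, contradicting SETH. □

### 4.3 The Gini index

For the Gini index, hardness does not require profits. The *Gini Filling Problem* asks whether some packing respects the class bounds, weighs exactly $c$, and has $G\le\Gamma$ for a given $\Gamma$.

Because $0\le G\le\ell c$, this problem reduces to (1) with the Gini penalty and $p_j=(\ell c+1)w_j$. It also reduces to the KPGF with $p_j=w_j$ and the upper bound $\Gamma/(\ell c)$ on the Gini index.

We reduce from a system of $s$ constraints on Boolean variables. Constraint $z\in\{1,\dots,s\}$ has a non-empty set $V_z$ of variables and a list of at most $q$ allowed assignments of $V_z$, numbered from zero.

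**Lemma 4.4** *Let $\ell=2\sum_z|V_z|$. In time polynomial in $\ell$ and $q$, one can construct $6\ell^4q^2$ instances of the Gini Filling Problem such that the system is satisfiable if and only if one of them is feasible. Each has $\ell$ classes, $O(\ell q)$ items, and $q\le c\le(\ell+1)^{s+O(1)}q^2$.*

**Proof** We use one zone per constraint, and set

$$n_z=2|V_z|,\qquad\lambda_z=\sum_{z'<z}n_{z'}-\sum_{z'>z}n_{z'},\qquad E=3\ell^3q,\qquad\Theta=2\ell Eq.$$

Note that $|\lambda_z|<\ell$. Assignment $a$ of constraint $z$ defines an option $(z,a)$ in zone $z$, with offset $(E+\lambda_z)a<\Theta/\ell$.

Arrange the constraints containing each variable $v$ in a cycle. For each constraint $z$ containing $v$, let $z^+$ be its successor in that cycle. For $\beta\in\{0,1\}$, create a class $(v,z,\beta)$ with these options:

- $(z,a)$, for each allowed assignment $a$ of $z$ that gives $v$ the value $\beta$;
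- $(z^+,a)$, for each allowed assignment $a$ of $z^+$ that gives $v$ the value $1-\beta$.

We build one instance for each $\sigma\in\{0,\dots,\Theta-1\}$, with capacity (4). Let $\bar\sigma$ be the representative of $\sigma$ modulo $E$ in $(-E/2,E/2]$, and set

$$G_0=\Theta\sum_z\lambda_zn_z(\ell+1)^z+E\bar\sigma,\qquad\Gamma=G_0+\ell^3q.$$

Consider a selection of weight $t$, in which class $k$ chooses $(z_k,a_k)$ of weight $u_k$. Its offsets sum to $\sigma$, so $\sum_k\lambda_{z_k}a_k\equiv\sigma\pmod E$. This sum has absolute value below $\ell^2q<E/2$ and therefore equals $\bar\sigma$. The zones have the prescribed counts, so pairs of classes in different zones contribute

$$\sum_k\lambda_{z_k}u_k=G_0+\sum_k\lambda_{z_k}^2a_k\in[G_0,\Gamma]$$

to $G$. A pair in the same zone contributes zero if both classes choose the same assignment, and at least $E-\ell>\ell^3q$ otherwise. Thus $G\le\Gamma$ if and only if each zone uses a single assignment.

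Suppose that each zone does. If the assignments of $z$ and $z^+$ gave $v$ the values $1-\beta$ and $\beta$ respectively, class $(v,z,\beta)$ could belong to neither zone. The assignments therefore agree around every cycle, and together they satisfy the system.

Conversely, take a solution of the system. Put class $(v,z,\beta)$ in zone $z$ if $v$ has value $\beta$, and in zone $z^+$ otherwise, always using the assignment induced by the solution. Zone $z$ receives $2|V_z|$ classes. This selection solves the instance whose $\sigma$ is its sum of offsets.

Finally, apply Lemma 4.1 with $d=0$. The common shift leaves $G$ unchanged and gives the stated sizes. □

**Proposition 4.5** *The Gini Filling Problem cannot be solved*

1. *in time polynomial in $n$ and $c$, unless FPT = W[1];*
2. *in time $2^{o(\ell)}(n+c)^{o(\log c/\log\log c)}$, unless ETH fails.*

*The same bounds hold for the KPGF with the Gini penalty or with an upper bound on the Gini index.*

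**Proof** For the first claim, we use Multicoloured Clique, which is W[1]-hard when parameterised by the number $\kappa$ of colours [5]. Encode the vertex chosen in each colour by $b$ bits, where $b$ is logarithmic in the size of the graph. For each pair of colours, one constraint lists the edges between them. Then $s=\binom\kappa2$, $q=4^b$ and $\ell=4sb$. Since $b^s\le s!\,e^b$, the number of instances, their sizes and their capacities are all at most $F(\kappa)2^{O(b)}$ for a computable function $F$. A pseudopolynomial algorithm would thus make Multicoloured Clique fixed-parameter tractable.

For the second claim, split a 3-CNF formula with $M$ clauses into $s=\lceil\sqrt{M/\log M}\rceil$ groups of nearly equal size. Each group becomes one constraint, with $q=8^{\lceil M/s\rceil}$. Then $\ell\le6M$, and $\log c$ has order $\sqrt{M\log M}$. The number of items and the number of instances are $2^{O(\sqrt{M\log M})}$. It follows that

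$$\log(n+c)\cdot\frac{\log c}{\log\log c}=O(M).$$

The stated running time would therefore decide the formula in time $2^{o(M)}$. □

In particular, under ETH, the factor $2^\ell$ in Proposition 3.1 cannot be replaced by $2^{o(\ell)}$, whatever polynomial in $n$ and $c$ accompanies it.

## 5 Consequences for participatory budgeting

Two natural planning questions involve no penalty at all. In the first, a municipality wants to see the price of fairness before choosing a common spending floor. Let $V(L)$ be the optimum of the KPGF with the additional constraints $W_k\ge L$ for all $k$. The task is to compute $V(0),\dots,V(c)$. In the second, it tolerates a given gap $\Delta$. The task is to compute the optimum $V'(\Delta)$ of the KPGF under the additional constraint $\max_kW_k-\min_kW_k\le\Delta$.

**Proposition 5.1** *Under SETH, both tasks have capacity exponent exactly two.*

**Proof** For each $L\in\{0,\dots,c\}$, intersect the class bounds with $[L,c]$ for the first task, or with $[L,L+\Delta]$ for the second. Proposition 3.3 with $r=0$ solves each resulting KPGF in time $n^{O(1)}c^{1+\varepsilon}$. Both exponents are therefore at most two.

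The optimum under the minimum reward is $\max_L\{V(L)+\mu L\}$, so Proposition 4.3 gives the lower bound for the first task. The optimum under the gap penalty is $\max_{0\le\Delta\le c}\{V'(\Delta)-\mu\Delta\}$. An exponent below two for the second task would give an exponent below three for the gap penalty, again contradicting Proposition 4.3. □

Thus, under SETH, solving each point of the price-of-fairness curve separately already achieves the best exponent.

Proposition 4.5 also limits approximation. The schemes of Patel et al. [18] run in time polynomial in the input size and $1/\varepsilon$, and allow relative errors of $\varepsilon$ in the profit and the constraints. Unless FPT = W[1], no such scheme exists once the constraint $G\le\Gamma$ is added. Indeed, take $p_j=w_j$, assume without loss of generality that $0\le\Gamma\le\ell c$, and set $\varepsilon=1/(\ell c+1)$. By integrality, the scheme would solve the Gini Filling Problem in pseudopolynomial time.

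## 6 Conclusions

We have studied how far the pseudopolynomial solvability of the weight-based KPGF extends to relative notions of fairness. Under SETH, the capacity exponent with $r$ jumps is exactly $r+1$. For the Gini index no finite exponent exists unless FPT = W[1], and under ETH the necessary overhead in the number of classes is $2^{\Theta(\ell)}$.

Our algorithms are intended to certify that these bounds are tight, and we have not implemented them. It would be useful to reduce the factor $\ell^{N+1}$ in Proposition 3.3 to a polynomial of fixed degree. Our Gini reduction produces subexponential capacities, so it does not establish strong $\mathcal{NP}$-hardness. Finally, the lower bounds carry over to the arbitrary resources of [14], which include the weight as a special case, but we have not determined the exact exponents in that setting.

## References

1. Abboud, A., Bringmann, K., Hermelin, D., Shabtay, D.: SETH-based lower bounds for subset sum and bicriteria path. ACM Trans. Algorithms **18**(1), 6 (2022)
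2. Alman, J., Vassilevska Williams, V.: Truly subquadratic 3SUM and truly subcubic APSP via triangles in sparse lopsided graphs. arXiv:2610.06783 (2026)
3. Behrend, F.A.: On sets of integers which contain no three terms in arithmetical progression. Proc. Natl. Acad. Sci. USA **32**, 331–332 (1946)
4. Bringmann, K., Dürr, A., Węgrzycki, K.: Tight (S)ETH-based lower bounds for pseudopolynomial algorithms for bin packing and multi-machine scheduling. arXiv:2603.12999 (2026)
5. Cygan, M., Fomin, F.V., Kowalik, Ł., et al.: Parameterized Algorithms. Springer (2015)
6. Deng, M., Mao, X., Zhong, Z.: On problems related to unbounded SubsetSum: a unified combinatorial approach. In: Proceedings of SODA (2023)
7. Fluschnik, T., Skowron, P., Triphaus, M., Wilker, K.: Fair knapsack. In: Proceedings of AAAI (2019)
8. Garey, M., Johnson, D.: Computers and Intractability. W. H. Freeman (1979)
9. Gyarmati, K., Matolcsi, M., Ruzsa, I.Z.: A superadditivity and submultiplicativity property for cardinalities of sumsets. Combinatorica **30**, 163–174 (2010)
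10. Impagliazzo, R., Paturi, R.: On the complexity of k-SAT. J. Comput. Syst. Sci. **62**, 367–375 (2001)
11. Impagliazzo, R., Paturi, R., Zane, F.: Which problems have strongly exponential complexity? J. Comput. Syst. Sci. **63**, 512–530 (2001)
12. Kasperski, A., Zieliński, P.: Combinatorial optimization problems with uncertain costs and the OWA criterion. Theor. Comput. Sci. **565**, 102–112 (2015)
13. Lesca, J., Minoux, M., Perny, P.: The fair OWA one-to-one assignment problem: NP-hardness and polynomial time special cases. Algorithmica **81**, 98–123 (2019)
14. Malaguti, E., Paronuzzi, P., Santini, A.: Algorithms and complexity results for the 0–1 knapsack problem with group fairness. Optim. Lett. (2025). https://doi.org/10.1007/s11590-025-02252-y
15. Ngo, H.Q., Porat, E., Ré, C., Rudra, A.: Worst-case optimal join algorithms. J. ACM **65**(3), 16 (2018)
16. Nicosia, G., Pacifici, A., Pferschy, U.: Price of fairness for allocating a bounded resource. Eur. J. Oper. Res. **257**, 933–943 (2017)
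17. Ogryczak, W., Tamir, A.: Minimizing the sum of the k largest functions in linear time. Inf. Process. Lett. **85**, 117–122 (2003)
18. Patel, D., Khan, A., Louis, A.: Group fairness for knapsack problems. In: Proceedings of AAMAS, 1001–1009 (2021)
19. Pătraşcu, M., Williams, R.: On the possibility of faster SAT algorithms. In: Proceedings of SODA (2010)
20. Weymark, J.A.: Generalized Gini inequality indices. Math. Soc. Sci. **1**, 409–430 (1981)
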